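\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\vol}{vol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}
\title{Analysis of Unavoidable Unit-Product Cycles\\ in Random LDPC Codes over $GF(q)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In list-message-passing decoding of a low-density parity-check (LDPC) code over $GF(q)$, a wrong symbol can go around a cycle and verify itself if the edge weights of that cycle have product 1. Zhang and Pfister proposed random weights as a remedy. This paper determines how much the best weights can achieve. The setting is a random Tanner graph of block length $n$ with a fixed, bounded degree distribution of positive design rate. For fixed $\epsilon>0$ and $3\le q\le\exp(n^{1-\epsilon})$, the shortest unit-product cycle under optimal weights has length $\Theta(\log n+\log q)$ with high probability. The smallest field in which all such cycles can be removed has size $e^{\Theta(n)}$. Both statements also hold for cycles of degree-2 nodes when $\lambda_2\rho'(1)>1$, whereas $q=3$ removes all of those cycles when $\lambda_2\rho'(1)<1$.

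The proofs apply to labels from any finite abelian group on any sufficiently strong spectral expander with comparable degrees. In particular, they extend the exponential lower bound of Kane, Lovett and Rao from complete bipartite graphs to such expanders of bounded degree.
\end{abstract}

\begin{IEEEkeywords}
nonbinary LDPC codes, false verification, cycle cancellation, gain graphs, expanders.
\end{IEEEkeywords}

\section{Introduction}

A low-density parity-check (LDPC) code over $GF(q)$ is specified by a Tanner graph and a nonzero weight on each of its edges \cite{DM}. We draw the graph from the usual ensemble with edge degree distribution (d.d.) pair $\lambda(x)=\sum_{j\ge2}\lambda_jx^{j-1}$ and $\rho(x)=\sum_{j\ge2}\rho_jx^{j-1}$. The designer then chooses the weights with full knowledge of the graph.

On the $q$-ary symmetric channel with large $q$, two independent estimates of a symbol rarely agree unless they are correct. The verification decoders of Luby and Mitzenmacher \cite{LM} rest on this fact, as do the list decoders of Shokrollahi and Wang \cite{SW} and of Zhang and Pfister \cite{ZP}. On a finite graph the estimates need not be independent. Zhang and Pfister point out that a wrong value can travel around a cycle and meet itself, an event they call type-II false verification (FV). For this to happen, the edge weights along the cycle must have product 1. We call such a cycle \emph{balanced}.

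Their remedy is to choose the weights at random. After expurgation, their error-floor bounds are sums over cycles of degree-2 nodes that start at a length $k_1=\Omega(\log q)$ \cite[Sec.~IV]{ZP}. The same cycles support low-weight codewords. Poulliat, Fossorier and Declercq cancel short ones by selecting the weights \cite{PFD}, and Nozaki, Kasai and Sakaniwa study their effect on belief propagation \cite{NKS}.

One may hope that structured weights do far better than random ones. On planar graphs they do: there are polynomially bounded integer labels under which every cycle has nonzero circulation \cite{TV}. We show that nothing of this kind happens in a random Tanner graph of positive design rate and bounded degrees. For $3\le q\le\exp(n^{1-\epsilon})$, optimal weights postpone the first balanced cycle to length $\Theta(\log(nq))$ and no further. To remove every balanced cycle, each symbol must have $\Theta(n)$ bits.

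The closest earlier lower bounds come from maximally recoverable codes. Consider a labeling of $K_{t,t}$ by an abelian group with no balanced cycle. Gopalan et al.\ proved a quasi-polynomial lower bound on the order of the group in the binary case \cite{GHK}. Kane, Lovett and Rao proved the bound $2^{t/2-2}$ for every abelian group \cite[Thm.~1.4]{KLR}, and Coregliano and Jeronimo improved the base \cite{CJ}. Recent developments appear in \cite{BDG,BG}. These exponential bounds use the representation theory of the symmetric group. They transfer to sparse graphs through minors, but a graph with $O(n)$ edges has a $K_{t,t}$ minor only if $t=O(\sqrt n)$. That route therefore stops at $\log q=O(\sqrt n)$.

Another route is to count closed walks and show that a typical one repeats no vertex, as in Janzer's work on even cycles \cite{Jan}. The birthday paradox stops it at length $O(\sqrt n)$. Our results pass both barriers. Zero-sum theorems for digraphs, such as \cite{MS}, concern a different problem in which opposite arcs have unrelated labels.

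Our method is a positivity argument in the style of Delsarte \cite{Del}, applied to sums over simple cycles. It needs two tools. One is a zero-freeness lemma proved with a Markov chain; the use of Markov chains for complex weights goes back at least to \cite{Sal} and \cite{LWYY}. The other is an inequality for positive semidefinite matrices. Its proof uses the Gaussian representation of self-avoiding walks due to McKane and to Parisi and Sourlas, surveyed in \cite{BIS}.

Section~\ref{sec:desc} states the results, and Section~\ref{sec:sums} introduces cycle sums. Sections~\ref{sec:short} and~\ref{sec:exp} prove the two theorems on expanders. Section~\ref{sec:ens} applies them to the ensemble, and Section~\ref{sec:con} concludes. The longer calculations are in the appendices.

\section{Description and Main Results}\label{sec:desc}

\subsection{Balanced Cycles in the LDPC Ensemble}

Fix a d.d.\ pair with maximum degree $d$. The Tanner graph has $n$ variable nodes, and its sockets are joined by a uniformly random matching. Its \emph{degree-2 subgraph} consists of the check nodes and the variable nodes of degree 2. Logarithms are natural, and w.h.p.\ means with probability tending to 1 as $n\to\infty$.

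Cycles never repeat a node. The length of a cycle in a Tanner graph is its number of variable nodes. Write $h_{cv}$ for the weight of the edge between check $c$ and variable $v$. The \emph{gain} of the cycle $c_0v_1c_1\cdots v_kc_k$, where $c_k=c_0$, is
\begin{equation}\label{eq:gain}
\prod_{i=1}^k\left(-\frac{h_{c_iv_i}}{h_{c_{i-1}v_i}}\right).
\end{equation}
If the other inputs to the checks are correct, an error that goes once around the cycle is multiplied by this factor. The cycle is balanced if its gain is 1.

For a subgraph $G$, let $g_q(G)$ be the length of the shortest balanced cycle in $G$, maximized over all nonzero weights in $GF(q)$. It is infinite if some choice of weights leaves no cycle balanced.

\begin{theorem}\label{thm:main}
Let $G$ be either the whole Tanner graph, with $\rho'(1)>1$, or its degree-2 subgraph, with $\lambda_2\rho'(1)>1$. There are constants $c,C>0$ and, for each $\epsilon\in(0,1)$, a constant $C_\epsilon$ such that w.h.p.\ the following hold for all prime powers $q\ge3$ simultaneously:
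\begin{enumerate}
\item[(i)] $g_q(G)\ge c\log(nq)$;
\item[(ii)] $g_q(G)\le C_\epsilon\log(nq)$ if $\log q\le n^{1-\epsilon}$;
\item[(iii)] $g_q(G)<\infty$ if $\log q\le cn$, and $g_q(G)=\infty$ if $\log q\ge Cn$.
\end{enumerate}
If instead $\lambda_2\rho'(1)<1$, then w.h.p.\ the degree-2 subgraph has $g_q=\infty$ for every $q\ge3$.
\end{theorem}
\begin{IEEEproof} See Section~\ref{sec:ens}. \end{IEEEproof}

\begin{corollary}
For $G$ and $c$ as in (i)--(iii), w.h.p.\ $g_q(G)=(\log(nq))^{1+o(1)}$ throughout the range $3\le q\le e^{cn}$.
\end{corollary}
\begin{IEEEproof}
For each fixed $\epsilon$, either (ii) applies or (iii) gives $g_q(G)\le n\le(\log q)^{1/(1-\epsilon)}$. The lower bound is (i).
\end{IEEEproof}

\begin{remark}
Every ensemble of positive design rate has $\rho'(1)>1$. The ensembles optimized in \cite{ZP} for list sizes $8$, $32$ and $\infty$ have $\lambda_2\rho'(1)$ of about 2 or more. For them, some cycle of degree-2 nodes supports a codeword unless $q$ is exponential in $n$. The theorem is about the presence of balanced cycles. Whether a decoder carries an error all the way around one also depends on its list size, its number of iterations and the error pattern.
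\end{remark}

\subsection{Balanced Cycles in Expanders}

Let $X$ be a multigraph on $m$ vertices with adjacency matrix $A$ and positive degrees $d_v$. A loop counts twice in both. Put
\[
D=\diag(d_v),\qquad P=D^{-1/2}AD^{-1/2},\qquad \varphi_v=\Big(d_v\big/\textstyle\sum_wd_w\Big)^{1/2}.
\]
Then $P\varphi=\varphi$ and $\|P\|=\|\varphi\|=1$, where $\|\cdot\|$ is the Euclidean or spectral norm. We call $X$ a \emph{$(\kappa,\sigma)$-expander} if
\[
\max_vd_v\le\kappa\min_vd_v\qquad\text{and}\qquad\|P-\varphi\varphi^T\|\le\sigma .
\]
In that case $1/(\kappa m)\le\varphi_v^2\le\kappa/m$.

Let $\Gamma$ be a finite abelian group. A \emph{$\Gamma$-labeling} assigns a gain $\gamma(e)\in\Gamma$ to each oriented edge, in such a way that reversing an edge inverts its gain. A cycle is balanced if the product of its gains is the identity. In $X$, the length of a cycle is its number of edges and is at least 3.

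\begin{theorem}\label{thm:short}
For all $\kappa\ge1$ and $\epsilon\in(0,1)$ there are $\sigma,C,m_0>0$ with the following property. Every $\Gamma$-labeling of a $(\kappa,\sigma)$-expander on $m\ge m_0$ vertices has a balanced cycle of each even length $k$ such that
\[
C\log(m|\Gamma|)\le k\le m^{1-\epsilon}.
\]
\end{theorem}

\begin{theorem}\label{thm:exp}
For all $\kappa\ge1$ there are $\sigma,c,m_0>0$ with the following property. If $m\ge m_0$ and $|\Gamma|\le e^{cm}$, then every $\Gamma$-labeling of a $(\kappa,\sigma)$-expander on $m$ vertices has a balanced cycle.
\end{theorem}

\begin{remark}
Both theorems cover complete graphs as well as non-bipartite Ramanujan graphs of a large constant degree. For the latter, the bound of Theorem~\ref{thm:exp} is exponential in the number of \emph{edges}. No graph admits a larger order of growth, because a random labeling succeeds once $|\Gamma|$ exceeds the number of cycles.
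\end{remark}

\section{Analysis of Cycle Sums}\label{sec:sums}

\subsection{Averaging over Characters}

For an $m\times m$ matrix $M$, define
\[
Y_k(M)=\frac1k\sum_{v_1,\dots,v_k\text{ distinct}}M_{v_1v_2}M_{v_2v_3}\cdots M_{v_kv_1},
\qquad Y(M)=\sum_{k=1}^mY_k(M).
\]
These numbers are real if $M$ is Hermitian. For $k\ge2$, $Y_k(M)$ does not depend on the diagonal of $M$.

For a character $\chi$ of $\Gamma$, let $P_\chi$ have entries $(d_vd_w)^{-1/2}\sum_{e:v\to w}\chi(\gamma(e))$. The trivial character gives $P$. By orthogonality of characters, for $k\ge3$,
\begin{equation}\label{eq:orth}
\sum_\chi Y_k(P_\chi)=0\qquad\text{if no cycle of length $k$ is balanced.}
\end{equation}
We will contradict \eqref{eq:orth} by showing that the trivial character contributes much more than any other character can subtract.

Call a matrix $W$ \emph{dominated} if it is Hermitian and $|W_{vw}|\le P_{vw}$ for all $v,w$. Every $P_\chi$ is dominated. Let $I_T$ be the coordinate projection onto a vertex set $T$, and let $\varphi_T=I_T\varphi$. Entrywise comparison with $P$ shows that, on a $(\kappa,\sigma)$-expander, a dominated $W$ satisfies
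\begin{equation}\label{eq:sets}
\|W\|\le1,\qquad \|WI_T\|\le\sigma+\|\varphi_T\|,\qquad \|I_TWI_T\|\le\sigma+\|\varphi_T\|^2 .
\end{equation}

\subsection{Extracting Simple Cycles}

Let $\omega\in\mathbb C^m$ and $\Omega=\diag(\omega_v)$. For a function $f$ holomorphic near $0$, let
\[
\cL f=\Big[\prod_v(1+\partial_v)f\Big](0),\qquad \partial_v=\partial/\partial\omega_v .
\]
This is the sum of the Taylor coefficients of the squarefree monomials of $f$. Hence
\begin{equation}\label{eq:L}
kY_k(M)=\cL\tr(M\Omega)^k,\qquad Y(M)=-\cL\log\det(I-M\Omega).
\end{equation}

Suppose the $\omega_v$ are independent, with $|\omega_v|\le R$, $\E\omega_v=1$ and $\E\omega_v^j=0$ for $j\ge2$. Then
\begin{equation}\label{eq:prob}
\cL f=\E f(\omega)
\end{equation}
for every $f$ holomorphic near the closed polydisc of radius $R$. One such law is $\omega_v=2e^{it}$, where $t$ has density $(1+\cos t)/2\pi$.

\subsection{Two Lemmas on Dominated Matrices}

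The first lemma says that a dominated matrix with an eigenvalue near 1 is close to a matrix of rank one. The second will be used for all other dominated matrices.

\begin{lemma}\label{lem:rank}
Let $W$ be dominated on a $(\kappa,\sigma)$-expander. Suppose $W$ has an eigenvalue at least $1-\delta$, where $0<\delta\le1-\sigma$. Then $W=uu^*+Q$, where $|u_v|=\varphi_v$ for all $v$ and $\|Q\|\le12(\delta+\sigma)^{1/6}$.
\end{lemma}

\begin{lemma}\label{lem:poly}
For $\kappa\ge1$ and $\delta\in(0,1)$ there are $\sigma_1,\ell\in(0,1)$ such that the following holds on every $(\kappa,\sigma_1)$-expander. Let $W$ be dominated, and let $f(x)=\sum_{1\le k\le\ell m}f_kx^k$ with $|f_k|\le2^k$. Then
\[
\Big|\sum_kkf_kY_k(W)\Big|\le m\max_x|f(x)|+2me^{-\ell m},
\]
where $x$ ranges over the complex numbers within distance $\delta/2$ of the spectrum of $W$.
\end{lemma}
\begin{IEEEproof}[Proofs] See Appendix~\ref{app:dom}. \end{IEEEproof}

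\section{Analysis of Cycles of Prescribed Length}\label{sec:short}

\subsection{A Zero-Freeness Lemma}

\begin{lemma}\label{lem:zero}
Let $\Phi$ be holomorphic near the polydisc $\{|\omega_v|\le3\text{ for all }v\}$. If $|\partial_v\Phi|\le1/4$ on the polydisc for every $v$, then $\cL e^\Phi\ne0$.
\end{lemma}
\begin{IEEEproof}
Put $c_v=1/(1+\partial_v\Phi)|_{\omega_v=0}$. This is a holomorphic function of the other variables, and $|c_v|\le4/3$. For $f$ holomorphic near the polydisc, define
\[
\cK_vf=(f+c_v\partial_vf)|_{\omega_v=0}.
\]
At $\omega_v=0$, both $(1+\partial_v)(e^\Phi f)$ and $(1+\partial_v)(e^\Phi\cK_vf)$ equal $e^\Phi(1+\partial_v\Phi)\cK_vf$. Therefore
\begin{equation}\label{eq:inv}
\cL(e^\Phi f)=\cL(e^\Phi\cK_vf).
\end{equation}

Expanding $f$ in powers of $\omega_v$ gives
\[
\cK_vf=\frac1{2\pi}\int_0^{2\pi}f|_{\omega_v=3e^{it}}\Big(1+\tfrac23\,\mathrm{Re}(c_ve^{-it})\Big)dt .
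\]
The factor in parentheses has mean 1 and is at least $1/9$. Let $\cK=\cK_1\cdots\cK_m$. At each point of the polydisc, $\cK f$ is thus an average of $f$ over the torus $\{|\omega_v|=3\text{ for all }v\}$. The density of this average with respect to the uniform law is at least $9^{-m}$.

It follows that the convex hulls of the ranges of $f,\cK f,\cK^2f,\dots$ are nested, and that their diameters shrink by a factor $1-9^{-m}$ at each step. So $\cK^jf$ converges uniformly to a constant $\pi(f)$. By \eqref{eq:prob} and \eqref{eq:inv}, $\cL(e^\Phi f)=\pi(f)\cL e^\Phi$. For $f=e^{-\Phi}$, the left side is 1.
\end{IEEEproof}

Lemma~\ref{lem:zero} lets us take the logarithm of a generating function for disjoint paths. A saddle-point calculation then gives the sign of $Y_k$.

\begin{lemma}\label{lem:saddle}
There is an absolute constant $C_0$, and for all $\kappa\ge1$ and $\epsilon\in(0,1)$ there is $\eta_0>0$, such that the following holds. Fix $\eta\in(0,\eta_0]$ and let $m$ be large in terms of $\kappa,\epsilon,\eta$. Let $W=uu^*+Q$ be dominated on a $(\kappa,\sigma)$-expander, with $|u_v|=\varphi_v$ for all $v$ and $\|Q\|\le\eta$. Then
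\[
Y_k(W)\ge e^{-C_0\eta k}\qquad\text{for }\log m\le k\le m^{1-\epsilon}.
\]
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{app:saddle}. \end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:short}}

Choose $\delta\in(0,1/2)$ with $12(2\delta)^{1/6}\le\eta_0$, and take $\sigma_1,\ell$ from Lemma~\ref{lem:poly}. Set
\[
\sigma=\min\{\delta,\ \sigma_1,\ \eta_0,\ \delta/(4C_0)\},\qquad C=8/\delta .
\]
Let $k$ be as in the theorem and let $W=P_\chi$. Since $k$ is even, $Y_k(W)=Y_k(-W)$, and $-W$ is also dominated.

If $\|W\|\ge1-\delta$, then Lemmas~\ref{lem:rank} and~\ref{lem:saddle}, applied to $W$ or to $-W$, give $Y_k(W)>0$. If $\|W\|<1-\delta$, then Lemma~\ref{lem:poly} with $f(x)=x^k$ gives $|Y_k(W)|\le me^{-\delta k/2}$ for large $m$. For the trivial character, Lemma~\ref{lem:saddle} with $u=\varphi$ and $\eta=\sigma$ gives $Y_k(P)\ge e^{-\delta k/4}$. Consequently
\[
\sum_\chi Y_k(P_\chi)\ge e^{-\delta k/4}-m|\Gamma|e^{-\delta k/2}.
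\]
The right side is positive because $e^{\delta k/4}\ge(m|\Gamma|)^2$. By \eqref{eq:orth}, some cycle of length $k$ is balanced. \hfill\IEEEQED

\section{Analysis for Exponentially Large Groups}\label{sec:exp}

\subsection{A Positivity Inequality}

Our estimates do not meet the gradient condition of Lemma~\ref{lem:zero} when the cycles have linear length. In that range we sum over all lengths and use an exact inequality. It implies that $Y(M)\ge0$ for every positive semidefinite $M$ with at most one eigenvalue above 1.

\begin{lemma}\label{lem:pos}
Let $Q$ be Hermitian with $0\preceq Q\preceq\beta I$, where $\beta\le1$. For every $u\in\mathbb C^m$,
\[
Y(Q+uu^*)\ge(1-\beta)^m\,Y(uu^*)\ge0 .
\]
\end{lemma}
\begin{IEEEproof}
Let $M_t=Q+tuu^*$. The determinant $\det(I-M_t\Omega)$ is affine in $t$, so \eqref{eq:L} gives
\[
\frac{d}{dt}Y(M_t)=\cL\,\frac{\det(I-M_{-1}\Omega)-\det(I-M_0\Omega)}{\det(I-M_t\Omega)} .
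\]
Fix $t\in[0,1]$. Let $\xi$ be a circular complex Gaussian vector with covariance $Q$, and let $\zeta$ be an independent standard complex Gaussian. Then $\psi=\xi+\sqrt t\,\zeta u$ has covariance $M_t$. For $\omega$ near $0$,
\[
\det(I-M_t\Omega)^{-1}=\E\exp\Big(\sum_v\omega_v|\psi_v|^2\Big).
\]
For any matrix $M$ and numbers $a_v$, expansion in principal minors gives
\[
\cL\Big[\det(I-M\Omega)\,e^{\sum_va_v\omega_v}\Big]
=\sum_T\det(-M_{T,T})\prod_{v\notin T}(1+a_v)=\det\big(I+\diag(a_v)-M\big).
\]
With $B=I-Q+\diag(|\psi_v|^2)$, we conclude that
\begin{equation}\label{eq:deriv}
\frac d{dt}Y(M_t)=\E\big[\det(B+uu^*)-\det B\big]=\E\big[u^*\adj(B)u\big].
\end{equation}

We have $B\succeq\diag(1-\beta+|\psi_v|^2)\succeq0$. The adjugate is monotone on positive semidefinite matrices, since it is the $(m-1)$st exterior power up to transposition and a fixed unitary change of basis. So \eqref{eq:deriv} is at least
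\[
\sum_v|u_v|^2\,\E\prod_{w\ne v}(1-\beta+|\psi_w|^2)
\ \ge\ (1-\beta)^m\sum_v|u_v|^2\sum_{S\not\ni v}\E\Big|\prod_{w\in S}\psi_w\Big|^2 .
\]
By circular symmetry of $\xi$, the mean of $\prod_{w\in S}\psi_w$ given $\zeta$ is $(\sqrt t\,\zeta)^{|S|}\prod_{w\in S}u_w$. Jensen's inequality then bounds the last expectation below by $t^{|S|}|S|!\prod_{w\in S}|u_w|^2$. Integrating over $t$ and writing $U=S\cup\{v\}$ yields
\[
Y(Q+uu^*)-Y(Q)\ge(1-\beta)^m\sum_{U\ne\emptyset}(|U|-1)!\prod_{w\in U}|u_w|^2=(1-\beta)^mY(uu^*)\ge0 .
\]
Finally, build $Q$ from the zero matrix by adding its rank-one spectral components one at a time. The inequality just proved applies at each step, so $Y(Q)\ge0$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:exp}}

Choose $\delta>0$ with $12(2\delta)^{1/6}\le1/4$, and take $\sigma_1,\ell$ from Lemma~\ref{lem:poly}. Set
\[
a=\min\Big\{\frac\delta4,\frac{\ell^2}{400\kappa}\Big\},\qquad z=1+a,\qquad
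\sigma=\min\Big\{\sigma_1,\frac{a^2}{200\kappa}\Big\},
\]
and define $Z(W)=\sum_{k\ge3}z^kY_k(W)$. We show that, for large $m$,
\begin{equation}\label{eq:goal}
Z(P)\ge e^{a^2m/(20\kappa)},\qquad Z(W)\ge-3m^2\ \text{ for every dominated }W .
\end{equation}
If no cycle is balanced, then \eqref{eq:orth} and \eqref{eq:goal} give $3m^2|\Gamma|\ge e^{a^2m/(20\kappa)}$. This proves the theorem.

\subsubsection{Matrices with an eigenvalue at least $1-\delta$}
Write $W=uu^*+Q$ as in Lemma~\ref{lem:rank}, so that $\|Q\|\le1/4$. The matrix
\[
M=zuu^*+z(Q+\|Q\|I)
\]
agrees with $zW$ off the diagonal. Its second summand lies between $0$ and $4\|Q\|I\preceq I$. Also $\|M\|\le3$, so $Y_1(M)+Y_2(M)\le8m$. Lemma~\ref{lem:pos} gives
\begin{equation}\label{eq:case1}
Z(W)\ge(1-4\|Q\|)^m\,Y(zuu^*)-8m\ge-8m .
\end{equation}

\subsubsection{The trivial character}
For $W=P$ we may take $u=\varphi$ and $\|Q\|\le\sigma$ in \eqref{eq:case1}. Let $k=\lfloor am/(4\kappa)\rfloor$. Since $\varphi_v^2\le\kappa/m$,
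\[
Y(z\varphi\varphi^T)\ge Y_k(z\varphi\varphi^T)\ge\frac{z^k}k\Big(1-\frac{\kappa k}m\Big)^k\ge\frac{(1+a/2)^k}{k}\ge\frac{e^{ak/3}}k .
\]
Moreover $(1-4\sigma)^m\ge e^{-a^2m/(40\kappa)}$. As $\frac1{12}-\frac1{40}>\frac1{20}$, the first part of \eqref{eq:goal} follows.

\subsubsection{Matrices with spectrum in $[-1,1-\delta]$}
Eigenvalues near $-1$ are handled by Euler summation. Let $L=\lfloor\ell m\rfloor$, let $N$ be binomial with parameters $(L,1/2)$, and put $p(y)=\sum_{k\ge1}\Pr(N\ge k)\,y^k/k$. Then
\[
p'(y)=\frac{1-\E y^N}{1-y}=\frac12\sum_{j=0}^{L-1}\Big(\frac{1+y}2\Big)^j .
\]
Hence $|p(y)|\le3L/2$ on the disc $|1+y|\le2$. If $x$ is within $\delta/2$ of $[-1,1-\delta]$, then $|1+zx|\le2-\delta/2+2a\le2$. Lemma~\ref{lem:poly} with $f(x)=p(zx)$ therefore gives
\begin{equation}\label{eq:euler}
\Big|\sum_{k\ge1}\Pr(N\ge k)\,z^kY_k(W)\Big|\le2m^2 .
\end{equation}

We claim that the complementary sum $\sum_k\Pr(N<k)z^k|Y_k(W)|$ is $o(1)$. For all $k\le m$ we have $z^k\le e^{am}$ and $|Y_k(W)|\le Y_k(P)\le m$. If $k\le L/4$, then $\Pr(N<k)\le e^{-L/8}$, so these terms are exponentially small.

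Now let $k>L/4$ and $j=\lfloor L/8\rfloor$. Replacing $P$ by the random-walk matrix $D^{-1}A$ does not change products around cycles. So $Y_k(P)$ is at most $m$ times the largest probability, over starting vertices, that the first $2j$ positions of the walk are distinct. Condition on the first $j+1$ positions, assumed distinct, and let $T$ be the set of the first $j$. By \eqref{eq:sets}, the next $j-1$ positions avoid $T$ with probability at most
\[
\sqrt{\kappa m}\,\|I_{T^c}PI_{T^c}\|^{j-1}\le\sqrt{\kappa m}\Big(1+\sigma-\frac j{\kappa m}\Big)^{j-1}\le\sqrt{\kappa m}\Big(1-\frac\ell{20\kappa}\Big)^{\ell m/9}.
\]
Thus $Y_k(P)\le e^{-\ell^2m/(200\kappa)}\le e^{-2am}$ for large $m$, which proves the claim.

The terms $z^kY_k(W)$ with $k=1,2$ are $O(m)$. Together with \eqref{eq:euler}, this gives $Z(W)\ge-3m^2$. \hfill\IEEEQED

\section{Application to the LDPC Ensemble}\label{sec:ens}

A variable node, together with two of its edges, can be viewed as an edge between check nodes. By a \emph{piece} we mean a tree of check nodes joined by such edges. Suppose we have node-disjoint pieces and further variable nodes, called \emph{links}, each of which joins two check nodes in the pieces. Contracting every piece to a vertex gives a multigraph whose edges are the links.

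\begin{lemma}\label{lem:minor}
Let $G$ be as in the first sentence of Theorem~\ref{thm:main}, and let $\kappa=2(d+1)$. For each $\sigma>0$ there is a constant $S$ such that the following holds w.h.p. The graph $G$ contains $\Theta(n)$ pieces, each with at most $S$ check nodes, and links between them, whose contraction is a $(\kappa,\sigma)$-expander.
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{app:minor}. \end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
\emph{Existence of balanced cycles.} Take the structure of Lemma~\ref{lem:minor}, any $q$, and any weights. Passing through variable $v$ from check $c$ to check $c'$ has gain $-h_{c'v}/h_{cv}\in GF(q)^*$, and reversing the direction inverts this gain.

Choose a root in every piece. Label an oriented link by the gain of the walk that starts at the root of its first piece, crosses the link, and ends at the root of its second piece. This is a $GF(q)^*$-labeling of the contracted graph. A cycle of length $k$ there lifts to a cycle of $G$ with the same gain and with length at most $Sk$. Theorem~\ref{thm:short}, with $\epsilon/2$ in place of $\epsilon$, now gives (ii). Theorem~\ref{thm:exp} gives the first half of (iii).

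\emph{Good weights for large $q$.} Under independent uniform weights, each cycle is balanced with probability $1/(q-1)$. There are at most $2^{dn}$ cycles, which gives the second half of (iii). At most $2nd^{2k}$ cycles have length $k$ or less, which gives (i) when $q\ge n^2$.

\emph{Good weights for small $q$.} A connected graph with two distinct cycles contains a path together with two further edges that join its ends to nodes on the path. For $j=O(\log n)$, the expected number of these configurations with $j$ variable nodes is $O(j^2\nu^j/n)$. Here $\nu$ is any constant larger than $\lambda'(1)\rho'(1)$; for the degree-2 subgraph it may be any constant larger than $\lambda_2\rho'(1)$. Indeed, the expected number of paths is $O(n\nu^j)$, and each further edge contributes a factor $O(j/n)$.

So, for a small constant $c'>0$, the cycles of length at most $c'\log n$ are w.h.p.\ pairwise disjoint. If $q\ge3$, each of them can be unbalanced by changing one of its weights. This gives (i) for $q<n^2$.

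If $\lambda_2\rho'(1)<1$, comparison with a subcritical branching process of bounded offspring shows that all components of the degree-2 subgraph have size $O(\log n)$ w.h.p. The same count with $\nu<1$ shows that w.h.p.\ none of them contains two cycles. All of its cycles can then be unbalanced separately.
\end{IEEEproof}

\section{Conclusions}\label{sec:con}

For random Tanner graphs of positive design rate and bounded degrees, the best edge weights postpone the first balanced cycle to length $\Theta(\log(nq))$ when $3\le q\le\exp(n^{1-\epsilon})$. They remove all balanced cycles only when $q=e^{\Omega(n)}$. In the first range, and for $q\ge n^2$, the random weights proposed in \cite{ZP} are therefore optimal up to a constant factor. For cycles of degree-2 nodes, the field size needed jumps from at most 3 to $e^{\Theta(n)}$ as $\lambda_2\rho'(1)$ crosses 1.

One gap remains. When $\log q=n^{1-o(1)}$ but $\log q=o(n)$, we determine $g_q$ only up to a factor $(\log q)^{o(1)}$. We have not treated the case $\lambda_2\rho'(1)=1$, and the constants in the proofs are far too weak for practical block lengths.

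\appendices

\section{Proofs of Lemmas \ref{lem:rank} and \ref{lem:poly}}\label{app:dom}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:rank}]
Put $\delta'=\delta+\sigma$. Let $x$ be a unit eigenvector with eigenvalue $\alpha\ge1-\delta$. After conjugating $W$ by a diagonal unitary matrix, we may assume that $x\ge0$. It suffices to prove the lemma with $u=\varphi$ in this case.

From $\alpha\le x^TPx\le(x^T\varphi)^2+\sigma$ we get $(x^T\varphi)^2\ge1-\delta'$. Decomposing $\varphi$ along $x$ gives
\[
\varphi^TW\varphi\ge(1-\delta')^2-\delta'\ge1-3\delta' .
\]
Let $E_{vw}=|P_{vw}-W_{vw}|$. Then $E_{vw}\le2P_{vw}$ and $E_{vw}^2\le2P_{vw}(P_{vw}-\mathrm{Re}\,W_{vw})$. By the Cauchy--Schwarz inequality, $\varphi^TE\varphi\le\sqrt{6\delta'}$.

Choose a nonnegative unit vector $y$ with $y^TEy=\|E\|$. Let $b=(\delta')^{-1/6}$ and $T=\{v:y_v>b\varphi_v\}$, so that $\|\varphi_T\|\le1/b$. Splitting $y$ into its parts on and off $T$, and using \eqref{eq:sets}, gives
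\[
\|E\|\le b^2\varphi^TE\varphi+2\|EI_T\|\le b^2\sqrt{6\delta'}+4(\sigma+1/b)\le11(\delta')^{1/6}.
\]
Finally, $\|W-\varphi\varphi^T\|\le\|E\|+\sigma$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:poly}]
Let $R\ge4$ and $\tau=8/R^2$. Give $\omega_v$ an atom of mass $1-\tau$ at 1. Spread the remaining mass over the points $Re^{it}$ with density
\[
\frac1{2\pi}\Big(\tau+\frac{2\tau}R\cos t-2(1-\tau)\sum_{j\ge2}R^{-j}\cos jt\Big).
\]
This density is nonnegative because $\tau/2\ge2/(R(R-1))$. The resulting law has $\E\omega_v=1$ and $\E\omega_v^j=0$ for $j\ge2$. Taking the $\omega_v$ independent, \eqref{eq:L} and \eqref{eq:prob} give
\[
\sum_kkf_kY_k(W)=\E\tr f(W\Omega).
\]

Let $T=\{v:\omega_v\ne1\}$, and suppose first that $|T|\le2\tau m$. Choose $R$ large and then $\sigma_1$ small, so that
\[
b:=R(\sigma_1+2\kappa\tau)=R\sigma_1+16\kappa/R\le(\delta/24)^2 .
\]
The matrix $W\Omega$ has the same eigenvalues as $\Omega^{1/2}W\Omega^{1/2}$. The diagonal matrix $\Omega^{1/2}-I$ is supported on $T$ and has norm at most $2\sqrt R$. By \eqref{eq:sets},
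\[
\|\Omega^{1/2}W\Omega^{1/2}-W\|\le4\sqrt R\,(\sigma_1+\|\varphi_T\|)+4R(\sigma_1+\|\varphi_T\|^2)\le12\sqrt b\le\delta/2 .
\]
Since $W$ is Hermitian, the Bauer--Fike theorem places every eigenvalue of $W\Omega$ within $\delta/2$ of the spectrum of $W$. This gives the first term of the bound.

The event $|T|>2\tau m$ has probability at most $e^{-\tau m/3}$, and $|\tr f(W\Omega)|\le2m(2R)^{\ell m}$ always. Choosing $\ell$ with $\ell(1+\log(2R))\le\tau/3$ gives the second term.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:saddle}}\label{app:saddle}

In this appendix, all constants in $O(\cdot)$ are absolute. We take $\eta_0$ smaller than a suitable absolute constant and such that $36\sqrt\kappa\,\eta_0^{\epsilon/2}\le1/2$.

\subsubsection*{An integral formula}
For $\max_v|\omega_v|\le18$, define
\[
F(\omega)=u^*\Omega(I-Q\Omega)^{-1}u .
\]
Its Taylor coefficients are real, because $Q$ is Hermitian. For $s\ge0$, let $\Xi_s(z)$ be the result of applying $\cL$ to $\omega\mapsto e^{sF(z\omega)}$. This is a real polynomial in $z$ with $\Xi_s(0)=1$. Write $a_k(s)$ for its coefficient of $z^k$.

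We have $\det(I-W\Omega)=\det(I-Q\Omega)(1-F(\omega))$. Expand $-\log(1-F)=\sum_{j\ge1}F^j/j$, and use $\int_0^\infty e^{-s}s^{j-1}ds/j!=1/j$. Only the terms with $j\le k$ contribute in degree $k$, so \eqref{eq:L} gives
\begin{equation}\label{eq:int}
Y_k(W)=Y_k(Q)+\int_0^\infty e^{-s}a_k(s)\,\frac{ds}s .
\end{equation}
By \eqref{eq:prob} with the law of radius 2, and since $k\ge\log m$, we have $|Y_k(Q)|\le m(2\eta)^k\le e^{-k}$.

\subsubsection*{The logarithm of $\Xi_s$}
Each row of $Q$ has absolute sum at most $2\sqrt\kappa$, because $|Q_{vw}|\le P_{vw}+\varphi_v\varphi_w$ and $P\varphi=\varphi$. Bounding once in the maximum norm and once in the Euclidean norm, we get
\[
\|(Q\Omega)^ju\|_\infty\le\min\big\{(36\sqrt\kappa)^j\sqrt{\kappa/m},\ (18\eta)^j\big\}\le2^{-j}\sqrt\kappa\,m^{-1/2+\epsilon/4}.
\]
The last step takes the geometric mean with weights $1-\epsilon/2$ and $\epsilon/2$. The same bound holds for the entries of $u^*(\Omega Q)^j$. Hence
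\[
|\partial_vF|=\big|(u^*(I-\Omega Q)^{-1})_v\,((I-Q\Omega)^{-1}u)_v\big|\le4\kappa\,m^{-1+\epsilon/2}.
\]

Let $s\le10k$ and $|z|\le6$. On the polydisc of radius 3, the function $\Phi(\omega)=sF(z\omega)$ has $|\partial_v\Phi|\le240\kappa m^{-\epsilon/2}\le1/4$. By Lemma~\ref{lem:zero}, $\Xi_s(z)\ne0$. So $H(z)=\log\Xi_s(z)$, with $H(0)=0$, is holomorphic on $|z|\le6$ and real for real $z$.

Under the law of radius 2, $F(z\omega)=z\sum_v\varphi_v^2\omega_v+O(\eta)$. Hoeffding's lemma and \eqref{eq:prob} give
\[
\mathrm{Re}\,(H(z)-sz)\le O(\eta s)+O(\kappa s^2/m)=O(\eta s),
\]
since $s=o(m)$ and $\eta$ is fixed. The Borel--Carath\'eodory inequality and Cauchy's estimates now show that
\begin{equation}\label{eq:H}
H(z)=sz+r(z),\qquad |r|,|r'|,|r''|,|r'''|=O(\eta s)\ \text{ on }|z|\le3 .
\end{equation}

\subsubsection*{The range $s\notin[k/2,2k]$}
We bound $a_k(s)$ by Cauchy's estimate on a circle, in four cases.
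\begin{itemize}
\item For $s\le1$, use $|z|=2$. Here $|F(z\omega)|\le5$, so $|a_k(s)|\le2^{-k}(e^{5s}-1)$.
\item For $1\le s\le k/2$, use $|z|=2$ and \eqref{eq:H} to get $e^{-s}|a_k(s)|\le2^{-k}e^{s+O(\eta s)}$.
\item For $2k\le s\le10k$, use $|z|=1/2$ and \eqref{eq:H} to get $e^{-s}|a_k(s)|\le2^ke^{-s/2+O(\eta s)}$.
\item For $s\ge10k$, use $|z|=1/4$. Here $|F(z\omega)|\le0.6$, so $e^{-s}|a_k(s)|\le4^ke^{-0.4s}$.
\end{itemize}
Together these ranges contribute $O(e^{-k/6})$ to \eqref{eq:int}.

\subsubsection*{The range $s\in[k/2,2k]$}
By \eqref{eq:H}, there is a real $x=(1+O(\eta))k/s$ with $xH'(x)=k$. Put $\Psi(t)=H(xe^{it})-H(x)-ikt$, so that
\[
a_k(s)=\frac{e^{H(x)}}{2\pi x^k}\int_{-\pi}^\pi e^{\Psi(t)}dt .
\]
We have $\Psi(0)=\Psi'(0)=0$ and $\Psi(t)=sx(e^{it}-1-it)+O(\eta kt^2)$. Thus $\mathrm{Re}\,\Psi(t)\le-kt^2/10$ on $[-\pi,\pi]$. The number $V=-\Psi''(0)=(1+O(\eta))k$ is real, and $\Psi'''=O(k)$. Splitting the integral at $|t|=k^{-2/5}$ gives, uniformly in $s$ and $W$,
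\[
a_k(s)=(1+o(1))\frac{e^{H(x)}}{x^k\sqrt{2\pi V}} .
\]
As $a_k(s)$ is real, it is positive throughout this range.

For $s\in[k,k+1]$ we have $x=1+O(\eta)$, and hence $e^{-s}a_k(s)/s\ge e^{-O(\eta k)}$ for large $k$. Substituting into \eqref{eq:int} gives
\[
Y_k(W)\ge e^{-O(\eta k)}-O(e^{-k/6})\ge e^{-C_0\eta k}
\]
for an absolute constant $C_0$. \hfill\IEEEQED

\section{Proof of Lemma \ref{lem:minor}}\label{app:minor}

We may assume that $\sigma<1/4$. Call a variable node \emph{allowed} if it belongs to $G$. Let $\mu=\rho'(1)$ for the whole graph and $\mu=\lambda_2\rho'(1)$ for the degree-2 subgraph, so that $\mu>1$.

We use Friedman's theorem in the configuration model \cite{Fri,Bor}. It states the following for fixed $r\ge3$. If sockets are grouped into vertices of degree $r$ and paired uniformly at random, then w.h.p.\ all adjacency eigenvalues except the largest have absolute value at most $2\sqrt{r-1}+1$.

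\subsubsection*{Growing a tree}
Reveal the matching gradually, keeping a set of \emph{open} check sockets. Whenever this set is empty, start a new tree at an untouched check node and open its sockets.

In one step, close an open socket and reveal its partner. If the partner belongs to an untouched allowed variable node, reveal one more edge of that node. If this edge reaches an untouched check node, add that node to the tree and open its other sockets. If it reaches an open socket, close that socket.

During the first $\theta n$ steps, only $O(\theta n)$ nodes are touched. So the conditional expected change in the number of open sockets is at least $\mu-1-O(\theta)-o(1)$ per step, and the changes are bounded. Fix a small $\theta>0$. By Azuma's inequality, w.h.p.\ $\Omega(n)$ sockets are open after $\lfloor\theta n\rfloor$ steps. They all belong to the current tree.

\subsubsection*{Finding links}
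The rest of the matching is uniform, and $\Omega(n)$ allowed variable nodes are untouched. Each of them has its first two sockets matched to open sockets with probability bounded away from zero. A transposition in the matching changes the number of such nodes by at most 2. By Azuma's inequality, w.h.p.\ there are $\Omega(n)$ of them.

Keep the first $t$ as links, where $t=\Theta(n)$ is a multiple of a constant $r$ chosen below. Condition on these nodes and on the set $\Sigma$ of the $2t$ open sockets that they use. By symmetry, the pairing that the links induce on $\Sigma$ is uniform.

\subsubsection*{Cutting the tree}
Let $K$ be a constant. Repeatedly cut off a minimal rooted subtree that contains at least $K$ sockets of $\Sigma$. Such a subtree contains at most $dK$ of them. Merge any remainder into an adjacent piece. This yields $\Theta(n)$ pieces, each with between $K$ and $(d+1)K$ sockets of $\Sigma$. The pieces do not depend on the pairing.

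Let $\Pi$ be the permutation matrix of the pairing on $\mathbb R^\Sigma$, and let $J$ be the projection onto constant vectors. Then $\|\Pi-J\|\le1$. For any partition of $\Sigma$ into vertices, the matrix $P-\varphi\varphi^T$ of the resulting multigraph is the compression of $\Pi-J$ to the vectors that are constant on the parts.

List $\Sigma$ piece by piece, and divide the list into blocks of size $r$. By Friedman's theorem, w.h.p.\ the compression for the blocks has norm at most $3/\sqrt r$. Let $x$ be a unit vector that is constant on pieces. Setting $x$ to zero on the blocks that meet more than one piece makes it constant on blocks, and changes it by at most $\sqrt{2r/K}$ in norm. Hence the compression for the pieces has norm at most
\[
3/\sqrt r+2\sqrt{2r/K}.
\]
Choose $r$ and then $K$ so that this is at most $\sigma/2$. The contracted graph is then a $(d+1,\sigma/2)$-expander.

\subsubsection*{Removing large pieces}
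For a set $U$ of pieces, let $\vol(U)$ be the sum of their degrees divided by $2t$. At most $dn/S$ pieces have more than $S$ check nodes. For a large constant $S$, the set $U_0$ of these pieces therefore has $\vol(U_0)\le1/16$.

Start with $U=U_0$, and repeatedly add a vertex that sends more than half of its edges into $U$. Counting the edges inside $U$ and using the spectral bound, we have at every stage
\[
\vol(U)-\vol(U_0)\le\frac{\mathbf 1_U^TA\mathbf 1_U}{2t}\le\vol(U)^2+\frac\sigma2\vol(U).
\]
This is impossible when $1/8\le\vol(U)\le1/4$. Single vertices have volume $o(1)$, so the process stops with $\vol(U)<1/8$.

Delete $U$. The remaining $\Theta(n)$ vertices keep at least half of their degrees, so their degrees lie in $[K/2,(d+1)K]$. The new normalized adjacency matrix is a principal submatrix of the old one, multiplied on both sides by a diagonal matrix of norm at most $\sqrt2$. It is therefore the sum of a positive semidefinite matrix of rank one and a matrix of norm at most $\sigma$. By Weyl's inequalities, all of its eigenvalues except the largest lie in $[-\sigma,\sigma]$. The remaining graph is a $(2(d+1),\sigma)$-expander. \hfill\IEEEQED

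\begin{thebibliography}{99}
\bibitem{DM} M.~Davey and D.~MacKay, ``Low density parity check codes over GF($q$),'' \emph{IEEE Commun. Lett.}, vol.~2, 1998.
\bibitem{LM} M.~Luby and M.~Mitzenmacher, ``Verification-based decoding for packet-based low-density parity-check codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, pp.~120--127, 2005.
\bibitem{SW} A.~Shokrollahi and W.~Wang, ``Low-density parity-check codes with rates very close to the capacity of the $q$-ary symmetric channel for large $q$,'' in \emph{Proc. IEEE ISIT}, 2004.
\bibitem{ZP} F.~Zhang and H.~D. Pfister, ``Analysis of verification-based decoding on the $q$-ary symmetric channel for large $q$,'' arXiv:0806.3243.
\bibitem{PFD} C.~Poulliat, M.~Fossorier, and D.~Declercq, ``Design of regular $(2,d_c)$-LDPC codes over GF($q$) using their binary images,'' \emph{IEEE Trans. Commun.}, vol.~56, 2008.
\bibitem{NKS} T.~Nozaki, K.~Kasai, and K.~Sakaniwa, ``Analysis of error floors of non-binary LDPC codes over MBIOS channel,'' arXiv:1106.2109.
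\bibitem{TV} R.~Tewari and N.~V. Vinodchandran, ``Green's theorem and isolation in planar graphs,'' \emph{Inform. and Comput.}, vol.~215, 2012.
\bibitem{GHK} P.~Gopalan, G.~Hu, S.~Kopparty, S.~Saraf, C.~Wang, and S.~Yekhanin, ``Maximally recoverable codes for grid-like topologies,'' in \emph{Proc. SODA}, pp.~2092--2108, 2017.
\bibitem{KLR} D.~Kane, S.~Lovett, and S.~Rao, ``The independence number of the Birkhoff polytope graph, and applications to maximally recoverable codes,'' arXiv:1702.05773.
\bibitem{CJ} L.~N. Coregliano and F.~G. Jeronimo, ``Tighter bounds on the independence number of the Birkhoff graph,'' \emph{European J. Combin.}, 2022.
\bibitem{BDG} J.~Brakensiek, M.~Dhar, and S.~Gopi, ``Improved constructions and lower bounds for maximally recoverable grid codes,'' arXiv:2509.15013.
\bibitem{BG} J.~Brakensiek and V.~Guruswami, ``Maximal recoverability: A nexus of coding theory,'' arXiv:2602.22042.
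\bibitem{Jan} O.~Janzer, ``Rainbow Tur\'an number of even cycles, repeated patterns and blow-ups of cycles,'' \emph{Israel J. Math.}, vol.~253, 2023.
\bibitem{MS} T.~M\'esz\'aros and R.~Steiner, ``Zero sum cycles in complete digraphs,'' arXiv:2103.04359.
\bibitem{Del} P.~Delsarte, ``An algebraic approach to the association schemes of coding theory,'' \emph{Philips Res. Rep. Suppl.}, no.~10, 1973.
\bibitem{Sal} L.~L. Salcedo, ``Gibbs sampling of complex-valued distributions,'' \emph{Phys. Rev. D}, vol.~94, 2016.
\bibitem{LWYY} J.~Liu, C.~Wang, Y.~Yin, and Y.~Yu, ``Phase transitions via complex extensions of Markov chains,'' in \emph{Proc. STOC}, 2025.
\bibitem{BIS} D.~C. Brydges, J.~Z. Imbrie, and G.~Slade, ``Functional integral representations for self-avoiding walk,'' \emph{Probab. Surveys}, vol.~6, 2009.
\bibitem{Fri} J.~Friedman, ``A proof of Alon's second eigenvalue conjecture and related problems,'' \emph{Mem. Amer. Math. Soc.}, vol.~195, 2008.
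\bibitem{Bor} C.~Bordenave, ``A new proof of Friedman's second eigenvalue theorem and its extension to random lifts,'' \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, vol.~53, 2020.
\end{thebibliography}

\end{document}
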